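# On the Existence of the Markovian Traffic Assignment and the Share of Its Cyclic Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Markovian traffic assignment avoids route generation, but on cyclic networks it may have no solution, or a solution in which most of the flow circulates. We study both problems for additive random utility models with given link costs and an arbitrary fixed, integrable error distribution at each node. Arıkan and Ahipaşaoğlu (2017) state that the assignment exists exactly when no cycle has negative mean perceived cost. This is false in general. The deciding quantity is the *margin* $\lambda$, the least cost per link of a circulation whose users exploit the errors that they observe. The assignment exists under every tie-breaking rule if and only if $\lambda>0$. We go beyond this threshold in three ways. First, we give a necessary and sufficient condition for finite expected costs that also decides the case $\lambda=0$, without smoothness or support assumptions. Second, we bound the share of cyclic flow using only $\lambda$ and the local error distributions, whatever the size of the network. For independent errors whose variances sum to at most $\sigma^2$ at each node, the share is at most $\sigma^2/(\sigma^2+\lambda^2)$. For the logit model, it is at most the spectral radius of the weight matrix. Both bounds are attained. Third, for given marginals, dependence can lower the admissible error scale to one half of its value under independence, but no further.

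**Keywords:** Markovian traffic assignment, stochastic network loading, existence, cyclic flows

## 1 Introduction

In a Markovian choice model, a user builds a route one link at a time. At each node, she observes the perceived costs of the outgoing links and adds the expected cost of continuing to her destination (Bell, 1995; Akamatsu, 1996; Baillon and Cominetti, 2008; Fosgerau et al., 2013). All routes are available, including those with cycles. Two questions therefore precede any application.

1. Do the expected costs and the link flows exist?
2. If they do, how much of the flow is spent on cycles?

Arıkan and Ahipaşaoğlu (2017) raised both questions for general error distributions. Their Theorem 1 states that a unique assignment exists if and only if no cycle has negative mean perceived cost.

To see that the means cannot settle the matter, consider the two-way street $1\rightleftarrows2\rightleftarrows3$ with an additional link from the origin 2 to the destination $d$. Every link costs one, and the errors are independent and identically distributed (iid) with mean zero. Under Gumbel errors with dispersion $\theta$, the expected cost $w_2$ from the origin must satisfy
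$$e^{-\theta w_2}=e^{-\theta}+2e^{-2\theta}e^{-\theta w_2}.$$
This is impossible for $\theta\le\frac12\ln2$, although every cycle has positive cost. The proof of their Proposition 2 assumes that diverging costs confine the users to one cycle. Here the users pick the better of two cycles at every return to node 2. Table 1, verified in Section 4.1, shows that equal means allow different outcomes. Even an equal margin does not determine whether expected costs exist.

*Table 1: Error distributions with equal means on the two-way street.*

| | Case 1 | Case 2 | Case 3 | Case 4 |
|---|---|---|---|---|
| Errors | Gumbel, $\theta=1$ | Gumbel, $\theta=\frac12\ln2$ | Uniform on $[-6,6]$ | Gumbel, $\theta=\frac14$ |
| Margin $\lambda$ | 0.65 | 0 | 0 | −0.39 |
| Expected costs | unique | none | every $w_2\le-13$ | none |
| Link flows | unique | none | none | none |

Several valid existence conditions are known. For the logit model, the weight matrix must have spectral radius below one (see Akamatsu, 1996; Nesterov, 2007), and the counterexample above is an instance of this fact. Mai and Frejinger (2022) analyze value iteration for the logit and nested recursive logit models. For general smooth models, Baillon and Cominetti (2008) obtain the assignment from a strict subsolution of the cost equations. Yao and Zhang (2026) treat smooth perturbed utility models under the sufficient condition that the expected minimum one-step cost is positive at every node.

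More abstract results come from stochastic shortest paths (Bertsekas and Tsitsiklis, 1991; Guillot and Stauffer, 2020) and nonlinear Perron–Frobenius theory (Akian and Gaubert, 2003). The closest is due to Lins (2023). He characterizes the convex monotone homogeneous maps with a nonempty bounded set of eigenvectors, and decides existence for those that are real analytic. His general test leaves a borderline case, in which the set may be empty or unbounded. Cases 2 and 3 belong to it.

The threshold $\lambda>0$ (Theorem 2) is close to these results, and we do not claim it as a new principle. We include it as the correct form of the theorem of Arıkan and Ahipaşaoğlu. To our knowledge, the following contributions are new. All of them concern a fixed, integrable joint error distribution at each node.

(a) We give a necessary and sufficient condition on circulations for finite expected costs, including the borderline case (Theorem 1). Atoms, bounded supports and dependence are allowed.

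(b) We make the existence theorem quantitative. When $\lambda>0$, the share of cyclic flow obeys a Markov inequality in $\lambda$ that does not involve the size of the network or the demand (Theorem 3). It yields explicit bounds for finite-variance, probit and logit errors, and it gives the exact worst case under a symmetric convex-order bound (Proposition 1).

(c) We identify the networks on which the means decide existence (Proposition 2). On every network, arbitrary dependence is no worse for the margin than doubling independent errors with the same marginals, and the factor two is optimal (Theorem 4).

Section 2 describes the model. Section 3 treats existence, and Section 4 bounds the cyclic flows. Section 5 studies the parameter space, Section 6 turns to congested networks, and Section 7 concludes.

## 2 Stochastic Network Loading

Stochastic network loading (SNL) assigns the demand at given link costs. It separates by destination, so we fix one destination $d$.

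### 2.1 Markovian Choice Model

Let $G=(N\cup\{d\},A)$ be a finite network, possibly with parallel links and self-loops. No link leaves $d$, and $d$ is reachable from every node. We write $A_i$ for the links leaving $i$ and $j(a)$ for the head of link $a$. Cycles are directed and simple. The demand is a nonzero vector $h\in\mathbb R_+^N$.

Link $a$ has perceived cost $t_a-\tilde\epsilon_a$. The errors $(\tilde\epsilon_a)_{a\in A_i}$ are integrable, have an arbitrary fixed joint distribution, and are redrawn at each visit to $i$. Models whose joint distribution varies with the costs are outside our scope. Put $s_a=t_a-\mathbb E\tilde\epsilon_a$ and $\xi_a=\tilde\epsilon_a-\mathbb E\tilde\epsilon_a$. For $z\in\mathbb R^{A_i}$, define
$$M_i(z)=\min_{a\in A_i}\{s_a+z_a-\xi_a\},\qquad \varphi_i(z)=\mathbb E M_i(z).$$
For $w\in\mathbb R^N$, set $w_d=0$, $z^i(w)=(w_{j(a)})_{a\in A_i}$ and $T_i(w)=\varphi_i(z^i(w))$.

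Random links and events may use auxiliary randomization throughout. Let $\mathcal P_i(z)$ be the set of distributions of random links that attain $M_i(z)$ almost surely. A *tie-breaking rule* selects one element of $\mathcal P_i(z)$ for each $i$ and $z$. If ties always have probability zero, there is only one rule. Given a rule, the SNL equations are
$$w=T(w),\tag{1}$$
$$(p_a)_{a\in A_i}\text{ is the selected element of }\mathcal P_i(z^i(w)),\qquad i\in N,\tag{2}$$
$$n=(I-Q^{\mathsf T})^{-1}h,\qquad g_a=n_ip_a,\qquad a\in A_i,\ i\in N.\tag{3}$$
Here $Q_{ij}$ is the total probability of the links from $i$ to $j$, for $i,j\in N$.

A *loading* is a solution of (1)–(3), so it requires finite $w$ and nonsingular $I-Q$. Recall from the theory of absorbing chains that nonsingularity is equivalent to $Q^k\to0$. It is also equivalent to every node having a route to $d$ of positive probability.

We use three standard properties of the satisfaction function $\varphi_i$.

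**P1** It is continuous, concave and nondecreasing, and $\varphi_i(z+c\mathbf 1)=\varphi_i(z)+c$.

**P2** Its set of supergradients at $z$ is $\mathcal P_i(z)$.

**P3** $\varphi_i(z)\le s_a+z_a$ for every $a\in A_i$.

To verify P2 in the presence of ties, let $S$ be the random set of minimizers. The set $\mathcal P_i(z)$ is a weighted Minkowski sum of the simplices on the possible values of $S$, so it is compact and convex. By dominated convergence, the derivative of $\varphi_i$ in direction $u$ is $\mathbb E\min_{a\in S}u_a=\min_{p\in\mathcal P_i(z)}p\cdot u$. This identifies the supergradients.

### 2.2 Cost of a Circulation

For $x\in\mathbb R_+^A$, let $x_i=(x_a)_{a\in A_i}$, and let $|\cdot|$ denote the sum of the entries. Define
$$c_i(x_i)=\sup_z\{|x_i|\varphi_i(z)-x_i\cdot z\},\qquad C(x)=\sum_{i\in N}c_i(x_i).\tag{4}$$
This is the conjugate used in discrete choice theory (Chiong et al., 2016). Substituting $u_a=-s_a-z_a$ gives $C(x)=s\cdot x-R(x)$, where $R(x)=\sum_iR_i(x_i)$ and
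$$R_i(x_i)=\inf_u\Big\{|x_i|\,\mathbb E\max_{a\in A_i}(u_a+\xi_a)-x_i\cdot u\Big\}.$$
The term $R_i$ measures the gain from choosing after the errors are seen. If $x_i\ne0$ and $J$ is any random link with distribution $x_i/|x_i|$, then
$$\mathbb E\xi_J\le \frac{R_i(x_i)}{|x_i|}\le\mathbb E\max_{a\in A_i:\,x_a>0}\xi_a.\tag{5}$$
The first inequality holds because the maximum is at least $u_J+\xi_J$. For the second, take $u=0$ on the support of $x_i$ and let the other entries tend to $-\infty$.

Taking $J$ independent of the errors shows that $R\ge0$. Thus $C$ is finite. As a sum of suprema of linear functions, it is lower semicontinuous, positively homogeneous and subadditive.

A *circulation* is a vector $x\in\mathbb R_+^A$ whose inflow equals its outflow at every node. It uses only links that lie on cycles. The *margin* is
$$\lambda=\min\{C(x):x\text{ is a circulation},\ |x|=1\},$$
with $\lambda=\infty$ on an acyclic network. By (5), $C(x)=s\cdot x$ when $x$ is carried by one cycle. A combination of cycles can cost less than its parts.

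Finally, put
$$D_i(x_i,z)=c_i(x_i)+x_i\cdot z-|x_i|\varphi_i(z)\ge0.$$
By P2, this vanishes exactly when $x_i=0$ or $x_i/|x_i|\in\mathcal P_i(z)$. A circulation satisfies $\sum_ax_aw_{j(a)}=\sum_i|x_i|w_i$. Hence, for every circulation $x$ and every $w\in\mathbb R^N$,
$$C(x)=\sum_{i\in N}|x_i|\big(T_i(w)-w_i\big)+\sum_{i\in N}D_i\big(x_i,z^i(w)\big).\tag{6}$$

## 3 Existence of the Markovian Traffic Assignment

We first characterize the existence of expected costs, and then that of flows. Let $B_i\subseteq A_i$ consist of the links that lie on a cycle, and define
$$T_i^\circ(v)=\mathbb E\min_{a\in B_i}\{s_a+v_{j(a)}-\xi_a\},$$
with $T_i^\circ=\infty$ if $B_i=\emptyset$. Clearly $T^\circ\ge T$.

We call node $i$ *leaky* if $B_i\ne\emptyset$ and, for some $a\in A_i\setminus B_i$, the variable $\xi_a-\max_{b\in B_i}\xi_b$ is not essentially bounded above. At such a node, no finite cost on the other links keeps all users in $B_i$. Let $L$ be the set of leaky nodes. It does not depend on the link costs.

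**Lemma 1.** *Let $v\in\mathbb R^N$. Then $T_i(v)<T_i^\circ(v)$ for $i\in L$. Moreover, there are vectors $v^k\in\mathbb R^N$ such that*
$$T_i(v^k)-v_i^k\longrightarrow T_i^\circ(v)-v_i,\qquad i\in N.$$
*If $B_i\neq\emptyset$ and $i\notin L$, the limit is attained for all large $k$.*

**Proof.** At a leaky node, a link outside $B_i$ is strictly better than all links of $B_i$ with positive probability. This gives the first claim.

Let $\ell_i$ be the number of nodes of $N$ reachable from $i$, including $i$, and let $\ell_d=0$. For $a\in A_i$, the difference $\ell_i-\ell_{j(a)}$ is zero if $a\in B_i$ and at least one otherwise. With $v^k=v-k\ell$,
$$T_i(v^k)-v^k_i=\mathbb E\min_{a\in A_i}\{s_a+v_{j(a)}+k(\ell_i-\ell_{j(a)})-\xi_a\}-v_i.$$
Monotone convergence gives the limit. If $B_i\ne\emptyset$ and $i\notin L$, then for large $k$ the minimum is almost surely attained in $B_i$. ∎

The next lemma exchanges inequalities on circulations for inequalities at nodes. It loses no slack, which is needed when $\lambda=0$.

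**Lemma 2.** *Let $b\in\mathbb R^N$. Every circulation satisfies $C(x)\ge\sum_ib_i|x_i|$ if and only if $T^\circ(v)\ge v+b$ for some $v\in\mathbb R^N$.*

**Proof.** Given such a $v$, apply (6) at $v^k$, drop the terms $D_i$, and let $k\to\infty$. Nodes with $B_i=\emptyset$ do not contribute, since $x_i=0$ there.

Conversely, suppose that $\tilde C(x)=C(x)-\sum_ib_i|x_i|$ is nonnegative on circulations. Let $X$ be the cone of nonnegative flows supported on $\bigcup_iB_i$. For $x\in X$, let $\operatorname{div}x\in\mathbb R^N$ be its outflow minus its inflow.

By completing each link to a cycle, we find for every $x\in X$ some $x'\in X$ with $\operatorname{div}x'=-\operatorname{div}x$. Thus $V=\{\operatorname{div}x:x\in X\}$ is a linear space. On $V$, define the convex function
$$F(u)=\inf\{\tilde C(x):x\in X,\ \operatorname{div}x=u\}.$$
If $x'\in X$ and $\operatorname{div}x'=-u$, subadditivity gives $F(u)\ge-\tilde C(x')$. Hence $F$ is finite, and $F(0)=0$. A subgradient $v$ of $F$ at zero satisfies $\tilde C(x)\ge v\cdot\operatorname{div}x$ for all $x\in X$.

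Fix $i$ with $B_i\ne\emptyset$. Let $J\in B_i$ attain the minimum in $T_i^\circ(v)$, and regard its distribution $p$ as an element of $X$. The last inequality reads
$$c_i(p)+p\cdot z^i(v)\ge v_i+b_i.$$
For every $z$ we have $\varphi_i(z)\le\mathbb E[s_J-\xi_J]+p\cdot z$. Therefore
$$c_i(p)\le\mathbb E[s_J-\xi_J]=T_i^\circ(v)-p\cdot z^i(v).$$
Together, these give $T_i^\circ(v)\ge v_i+b_i$. ∎

Call $v$ a *subsolution* if $v\le T(v)$. Let $\pi_i$ be the least $s$-cost of a simple path from $i$ to $d$. The upper bound below follows Lemma 1 of Arıkan and Ahipaşaoğlu (2017).

**Lemma 3.** *If $v$ is a subsolution, the iterates $T^k(v)$ increase to a solution $w\le\pi$ of (1).*

**Proof.** By monotonicity, every iterate $u$ is a subsolution. By P3, $u_i\le s_a+u_{j(a)}$ for $a\in A_i$. Summing along a path gives $u\le\pi$. The iterates therefore converge, and their limit is a fixed point by continuity. ∎

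**Theorem 1.** *The expected cost equations (1) have a solution if and only if there is $\delta>0$ such that*
$$C(x)\ge\delta\sum_{i\in L}|x_i|\qquad\text{for every circulation }x.\tag{7}$$

**Proof.** Suppose that $w$ solves (1). Then $T^\circ(w)\ge w$, and Lemma 1 makes the inequality strict on $L$. Hence $T^\circ(w)\ge w+\delta\mathbf 1_L$ for some $\delta>0$, and Lemma 2 gives (7).

Conversely, (7) and Lemma 2 give $v$ with $T^\circ(v)\ge v+\delta\mathbf 1_L$. Consider $T_i(v^k)-v_i^k$ in Lemma 1. Its limit is positive if $i\in L$ or $B_i=\emptyset$. At every other node, its limit is nonnegative and eventually attained. So $v^k$ is a subsolution for large $k$, and Lemma 3 applies. ∎

For bounded errors, $L=\emptyset$ and (7) reduces to $\lambda\ge0$.

In general, it is not enough that $\lambda\ge0$ and every circulation through $L$ has positive cost. To see this, give node 1 a free self-loop and a link to node 2 whose perceived cost is uniform on $[0,2]$. Give node 2 a free link to node 1 and a link to $d$ with normally distributed cost. Then $L=\{2\}$. Up to scaling, a circulation puts $q\in[0,1]$ on the two-link cycle and $1-q$ on the self-loop. By (4), it costs $\max_{0\le y\le2}(qy-y^2/4)=q^2$. This is positive for $q>0$, but (7) fails, so expected costs do not exist.

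We can now give the correct form of the five-way equivalence of Arıkan and Ahipaşaoğlu (2017).

**Theorem 2.** *Each of the following conditions implies all the others.*

*(i) The margin $\lambda$ is positive.*

*(ii) Some $v\in\mathbb R^N$ satisfies $v_i<T_i(v)$ for all $i\in N$.*

*(iii) The equations (1) have exactly one solution.*

*(iv) The equations (1) have a solution, and $I-Q$ is nonsingular at every solution under every tie-breaking rule.*

*(v) A loading exists under every tie-breaking rule.*

*When they hold, each rule has exactly one loading, and $w\le\pi$.*

**Proof.** Given (i), apply Lemma 2 with $b=\delta\mathbf 1$ and $0<\delta<\lambda$. Lemma 1 then gives (ii). Conversely, (ii) implies (i) by (6).

Assume (i) and (ii). Lemma 3 gives a solution $w\le\pi$. If $I-Q$ were singular at some solution, the chain would have a stationary distribution $\nu$ on $N$. The circulation $x_a=\nu_ip_a$, $a\in A_i$, would then have $C(x)=0$ by (6), contrary to (i). This proves (iv).

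Assume (iv), and let $w,w'$ solve (1). With $Q$ taken at $w$, property P2 gives $w'-w\le Q(w'-w)$. Iterating yields $w'-w\le Q^k(w'-w)\to0$. By symmetry, $w=w'$. This proves (iii), (v) and uniqueness of the loading.

Finally, assume (iii) or (v). A solution $w$ exists, so $\lambda\ge0$ by (6). Suppose that a nonzero circulation $x$ has $C(x)=0$, and let $S=\{i:x_i\ne0\}$. At any subsolution $u$, all terms in (6) vanish. Thus
$$T_i(u)=u_i\quad\text{and}\quad x_i/|x_i|\in\mathcal P_i(z^i(u)),\qquad i\in S.$$
By P1, $w-\mathbf 1$ is a subsolution. Its iterates keep the values $w_i-1$ on $S$, so they converge to a second solution and (iii) fails. This step follows Akian and Gaubert (2003).

Now consider a rule that selects $x_i/|x_i|$ at $i\in S$ whenever possible. At every solution of (1), its chain never leaves $S$, so (v) fails too. Hence $\lambda>0$. ∎

Lemmas 1 and 2, together with (6), also give
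$$\lambda=\sup_{v\in\mathbb R^N}\ \min_{i\in N}\{T_i(v)-v_i\}.\tag{8}$$
This is a concave maximization, and every $v$ certifies a lower bound on $\lambda$. The choice $v=0$ gives the one-step condition used by Yao and Zhang (2026).

For the logit model with dispersion $\theta$, let $W_{ij}$ be the sum of $e^{-\theta s_a}$ over the links from $i$ to $j$, for $i,j\in N$. Substituting $y_i=e^{-\theta v_i}$ in (8) and using the Collatz–Wielandt formula gives $\lambda=-\theta^{-1}\ln\rho(W)$, where $\rho$ denotes the spectral radius.

## 4 Bounding the Cyclic Flows

A loading that exists may still be unrealistic. We define its *cyclic share* as
$$\alpha=\max\{|x|/|g|:x\text{ is a circulation},\ x\le g\}.$$
The cycles erased from the users' routes form such a circulation. Thus $\alpha$ bounds the fraction of link traversals spent on them.

The errors enter our bound through the centered variables
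$$\mathcal Z=\big\{Y-\mathbb EY:\ Y=M_i(z)-M_i(z'),\ i\in N,\ z,z'\in\mathbb R^{A_i}\big\}.$$
Since $z$ and $z'$ are arbitrary, this family depends only on the error distributions at the individual nodes.

**Theorem 3.** *Let $0<\lambda<\infty$, and let $\Phi:\mathbb R\to[0,\infty)$ be convex and nondecreasing. For every demand and every tie-breaking rule, the loading satisfies*
$$\alpha\,\Phi(\lambda)\le m,\qquad\text{where }m=\sup_{Z\in\mathcal Z}\mathbb E\Phi(Z).$$

**Proof.** Let $x\le g$ be a nonzero circulation; if there is none, then $\alpha=0$. Fix $i$ with $x_i\ne0$, and write $z=z^i(w)$, $\hat x=x_i/|x_i|$ and $D_i=D_i(x_i,z)$.

Let $J$ be the minimizing link chosen at $i$, which has distribution $(p_a)_{a\in A_i}$. Given the errors and $J$, mark the choice with probability $x_J/g_J$. The event $\mathcal E$ that it is marked satisfies $\Pr(\mathcal E,J=a)=x_a/n_i$. Hence $\Pr(\mathcal E)=|x_i|/n_i$, and $J$ has distribution $\hat x$ given $\mathcal E$.

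For any $z'$, put $Y=M_i(z)-M_i(z')$ and $Z=Y-\mathbb EY$. Since $J$ attains $M_i(z)$, we have $Y\ge z_J-z'_J$. Therefore
$$\mathbb E[Z\mid\mathcal E]\ge\varphi_i(z')-\varphi_i(z)-\hat x\cdot(z'-z).$$
The supremum of the right side over $z'$ is $D_i/|x_i|$. On the other hand, Jensen's inequality and $\Phi\ge0$ give
$$\Pr(\mathcal E)\,\Phi\big(\mathbb E[Z\mid\mathcal E]\big)\le\mathbb E\Phi(Z)\le m.$$
As $\Phi$ is continuous and nondecreasing, we obtain the local bound
$$|x_i|\,\Phi\big(D_i/|x_i|\big)\le m\,n_i.\tag{9}$$

Since $w=T(w)$, identity (6) gives $\sum_{i:x_i\ne0}D_i=C(x)\ge\lambda|x|$. A second use of Jensen's inequality, with weights $|x_i|/|x|$, yields
$$|x|\,\Phi(\lambda)\le\sum_{i:x_i\ne0}|x_i|\,\Phi\big(D_i/|x_i|\big)\le m\sum_{i\in N}n_i=m|g|.$$
Maximizing over $x$ proves the theorem. ∎

To evaluate $m$, view $Y$ as a function of the error vector. Adding a vector $\Delta$ to the errors lowers each of the two minima by an amount between $\min_a\Delta_a$ and $\max_a\Delta_a$. Consequently,
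$$|Y(\xi+\Delta)-Y(\xi)|\le\max_a\Delta_a-\min_a\Delta_a.\tag{10}$$
Comparing $Y(\xi)$ with $Y(0)$ shows that $\mathcal Z$ is uniformly integrable. The choice $\Phi(u)=(u+c)^+$ then has $m=c+o(1)$ as $c\to\infty$, so $m<\Phi(\lambda)$ for large $c$. Theorem 3 therefore gives a bound below one for all integrable errors. For common models, the bound is explicit.

**Corollary 1.** *Let $0<\lambda<\infty$ and $\sigma>0$.*

*(a) If $\operatorname{Var}Z\le\sigma^2$ for all $Z\in\mathcal Z$, then*
$$\alpha\le\frac{\sigma^2}{\sigma^2+\lambda^2}.$$
*For errors with finite variances, one may take $\sigma^2=\max_i\sum_{a\in A_i}\operatorname{Var}\xi_a$ under independence, and twice this value under arbitrary dependence.*

*(b) If the errors at each node are jointly normal and $\operatorname{Var}(\xi_a-\xi_b)\le\sigma^2$ for all links $a,b$ with a common tail, then $\alpha\le e^{-\lambda^2/(2\sigma^2)}$.*

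*(c) If the errors at each node $i$ are iid Gumbel with dispersion $\theta_i\ge\theta>0$, then $\alpha\le e^{-\theta\lambda}$. When all dispersions equal $\theta$, this reads $\alpha\le\rho(W)$.*

**Proof.** For (a), take $\Phi(u)=((u+c)^+)^2$ with $c=\sigma^2/\lambda$. Then $m\le\sigma^2+c^2$, which gives the bound.

By (10), $Y$ is 1-Lipschitz in each coordinate. For such a function of independent variables, the Efron–Stein inequality gives $\operatorname{Var}Y\le\sum_a\operatorname{Var}\xi_a$ (Boucheron et al., 2013, Theorem 3.1). Without independence, (10) gives
$$\operatorname{Var}Y\le\mathbb E\big(Y(\xi)-Y(0)\big)^2\le2\sum_a\operatorname{Var}\xi_a.$$

For (b), write $\xi$ as a linear image of a standard normal vector. By (10), $Y$ is a $\sigma$-Lipschitz function of that vector. Such functions satisfy $\mathbb Ee^{\eta(Y-\mathbb EY)}\le e^{\eta^2\sigma^2/2}$ (Boucheron et al., 2013, Theorem 5.5). Take $\Phi(u)=e^{\eta u}$ with $\eta=\lambda/\sigma^2$.

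For (c), use the notation in the proof of Theorem 3. Since $p_a\ge(|x_i|/n_i)\hat x_a$, the logit formula and Jensen's inequality give
$$\varphi_i(z')-\varphi_i(z)=-\frac1{\theta_i}\ln\sum_{a\in A_i}p_ae^{-\theta_i(z'_a-z_a)}\le\frac1\theta\ln\frac{n_i}{|x_i|}+\hat x\cdot(z'-z).$$
Thus (9) holds with $\Phi(u)=e^{\theta u}$ and with 1 in place of $m$. The rest of that proof is unchanged. ∎

We next show that Theorem 3 gives the exact worst case. An *upper event* of a random variable $U$ is an event on which $U\ge u$ and off which $U\le u$, for some threshold $u$. With randomization, upper events of every probability $q\in(0,1)$ exist. They maximize $\mathbb E[U\mathbf 1_{\mathcal E}]$ among events $\mathcal E$ of probability $q$.

Let $U$ be integrable and symmetric about zero, and let $\lambda>0$ satisfy $\Pr(U>\lambda)>0$. As $q$ increases, the mean of $U$ on its upper event falls continuously from $\operatorname{ess\,sup}U$ to zero. Let $q^*\in(0,1)$ be the probability at which this mean equals $\lambda$. It is known as the buffered probability of exceedance (Mafusalov and Uryasev, 2018).

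**Proposition 1.** *Consider all networks and error distributions with margin $\lambda$ such that $\mathbb E\Psi(Z)\le\mathbb E\Psi(U)$ for every $Z\in\mathcal Z$ and every convex $\Psi$. The largest cyclic share of a loading in this class is exactly $q^*$. Moreover, the bounds in Corollary 1(a) and (c) are attained for all positive $\lambda,\sigma,\theta$.*

**Proof.** Let $\mathcal E$ be an upper event of probability $q^*$, with threshold $u$. We have $u<\lambda$, since otherwise $U\le\lambda$ almost surely. For $\Phi(y)=(y-u)^+$, we get $\mathbb E\Phi(U)=q^*(\lambda-u)$. Theorem 3 gives $\alpha\le q^*$.

Now take one node with a self-loop $a$ and a link to $d$ of deterministic cost one. Set $s_a=\lambda$ and $\xi_a=\mathbb E[U\mid\mathbf 1_{\mathcal E}]$. The margin is $\lambda$ by (5). The perceived cost of the loop is zero on $\mathcal E$ and positive otherwise, so $w=1$ solves (1). Breaking ties in favor of the loop gives $\alpha=q^*$.

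Since $\xi_a$ takes two values, (10) shows that every $Z\in\mathcal Z$ equals $c\xi_a$ for some $|c|\le1$. Convexity, conditional Jensen and the symmetry of $U$ give $\mathbb E\Psi(Z)\le\mathbb E\Psi(U)$. So the example belongs to the class.

For any $q\in(0,1)$, the same construction works with $\xi_a=\lambda$ with probability $q$ and $\xi_a=-\lambda q/(1-q)$ otherwise. The errors are independent, their total variance is $\sigma^2=\lambda^2q/(1-q)$, and $\alpha=q=\sigma^2/(\sigma^2+\lambda^2)$. With logit errors on the same network, the loop has probability $e^{-\theta\lambda}$, which attains (c). ∎

The cyclic share also controls the fundamental matrix and the fixed-point algorithm of Arıkan and Ahipaşaoğlu (2017), which starts at $\pi$. The resulting bounds are available before the loading is computed.

**Corollary 2.** *Let $0<\lambda<\infty$, and let $\bar\alpha<1$ be a bound on $\alpha$ from Theorem 3 or Corollary 1. Let $H$ be the largest number of links on a simple path to $d$. Then*
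$$\|(I-Q)^{-1}\|_\infty\le\frac H{1-\bar\alpha},$$
*and a user's route contains a cycle with probability at most $H\bar\alpha/(1-\bar\alpha)$. With $K=\lceil2H/(1-\bar\alpha)\rceil$,*
$$\|T^k(\pi)-w\|_\infty\le2^{-\lfloor k/K\rfloor}\|\pi-w\|_\infty.$$

**Proof.** Place unit demand at $i$. Then $|g|$ is the expected number of links on the route, which is the $i$th row sum of $(I-Q)^{-1}$. Erase cycles from the route until a simple path remains, and let $x$ record the expected erased link counts. Then $|g|-|x|\le H$ and $|x|\le\bar\alpha|g|$. The probability of a cyclic route is at most $|x|$. This proves the first two claims.

By $w\le\pi$, P1 and P2, we have $0\le T^k(\pi)-w\le Q^k(\pi-w)$. The $i$th row sum of $Q^K$ is the probability that the route from $i$ has more than $K$ links. It is at most $1/2$ by Markov's inequality. ∎

### 4.1 Numerical Example

We return to the two-way street and put $\mu=\mathbb E\max(\xi_{21},\xi_{23})$. A unit circulation sends flow $1/2$ out of node 2. By (5), its gain $R$ is at most $\mu/2$. Equality holds when the flow is split according to the distribution of the maximizing link. Therefore, for any joint distribution,
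$$\lambda=1-\mu/2.\tag{11}$$

For Gumbel errors, $\mu=(\ln2)/\theta$ and $L=\{2\}$. Condition (7) then requires $\lambda>0$, which excludes Cases 2 and 4.

In Case 3, $\mu=2$ and $L=\emptyset$. Expected costs exist by Theorem 1, but flows do not by Theorem 2. Indeed, equation (1) at node 2 holds exactly when the link to $d$ is almost surely not better, that is, when $2+w_2+6\le1-6$.

For logit errors with $\lambda>0$, a user at node 2 returns to it with probability $\rho^2=2e^{-2\theta}$, where $\rho=\rho(W)$. Hence $\alpha=2\rho^2/(1+\rho^2)$. In Case 1, $\alpha\approx0.426$, against the bound $\rho\approx0.520$. As the margin tends to zero, $(1-\alpha)/(1-\rho)\to1$.

## 5 Restricting the Parameter Space

We now keep the means $s$ fixed and replace $\xi$ by $\kappa\xi$, where $\kappa>0$ is the error scale. A circulation then costs $s\cdot x-\kappa R(x)$. Denote the corresponding margin by $\lambda_\kappa$.

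A cycle of nonpositive mean cost forces $\lambda_\kappa\le0$ for every $\kappa$. In this section, we therefore assume that all cycles have positive mean cost. Then $\lambda_\kappa>0$ exactly when $\kappa<\kappa^*$, where
$$1/\kappa^*=\max\{R(x):x\text{ is a circulation},\ s\cdot x\le1\}.$$
The maximum exists because $R$ is upper semicontinuous and the feasible set is compact. We set $\kappa^*=\infty$ if the maximum is zero.

The next proposition determines when a test based on the means is valid.

**Proposition 2.** *If no two distinct cycles share a node, then $\kappa^*=\infty$ for every error distribution. If two distinct cycles share a node, then $\kappa^*<\infty$, provided that no two links with a common tail have almost surely equal centered errors.*

**Proof.** In the first case, a circulation uses at most one link out of each node. Hence $R=0$ on circulations by (5).

In the second case, the two cycles leave some common node by different links $a$ and $b$. Let $x$ be the sum of their incidence vectors. Choose $J=a$ on an upper event $\mathcal E$ of $\xi_a-\xi_b$ with probability $1/2$, and $J=b$ otherwise. Then $\mathbb E\xi_J=\mathbb E[(\xi_a-\xi_b)\mathbf 1_{\mathcal E}]>0$, so $R(x)>0$ by (5). ∎

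The four-node network on which Arıkan and Ahipaşaoğlu illustrate their theorem has a single cycle, so it falls under the first case.

On other networks, a cycle test remains valid as a sufficient condition after a correction. For $a\in B_i$, put $\hat s_a=s_a-\kappa\,\mathbb E\max_{b\in B_i}\xi_b$. By (5) and cycle decomposition, $\lambda_\kappa$ is at least the least average of $\hat s$ over a cycle. Whenever this number is positive, it can replace the margin in the bounds of Section 4.

The dependence among errors is often harder to estimate than their marginals. To limit its effect, we combine the upper-tail bound of the marginal distribution model (Natarajan et al., 2009) with a random-order selection, as in work on correlation gaps and contention resolution (Agrawal et al., 2012; Chekuri et al., 2014). Our variables are centered, so the selection must also account for their negative values.

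**Lemma 4.** *Let $\xi$ be a centered integrable random vector, and let $\xi'$ have independent entries with the same marginals. For every vector $u$,*
$$\mathbb E\max_a(u_a+\xi_a)\le\mathbb E\max_a(u_a+2\xi'_a).$$

**Proof.** Let $J$ attain the maximum on the left, and put $p_a=\Pr(J=a)$. If some $p_a=1$, the left side is $u_a$ and the claim is immediate. Assume otherwise.

Let $\mathcal E_a$ be an upper event of $\xi'_a$ with probability $p_a$, taken to be empty if $p_a=0$. Choose these events so that the pairs $(\xi'_a,\mathbf 1_{\mathcal E_a})$ are independent. Put $r_a=\mathbb E[\xi'_a\mathbf 1_{\mathcal E_a}]\ge0$. Since $\mathbb E[\xi_a\mathbf 1_{\{J=a\}}]\le r_a$, the left side is at most $\sum_a(p_au_a+r_a)$.

Inspect the indices in an independent, uniformly random order, and let $J'$ be the first whose event occurs. Let $\beta_a$ be the probability that no index before $a$ has its event occur. The union bound gives
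$$\beta_a\ge1-\tfrac12\sum_{b\ne a}p_b=\tfrac12(1+p_a).$$
Index $a$ is selected in this way with probability $p_a\beta_a$. With the remaining probability $\sum_ap_a(1-\beta_a)$, no event occurs. In that case, draw $J'$ independently with probabilities proportional to $p_a(1-\beta_a)$.

Now $J'$ has distribution $p$. Given that no event occurs, $\xi'_a$ has mean $-r_a/(1-p_a)$. Thus
$$\mathbb E[\xi'_a\mathbf 1_{\{J'=a\}}]=\beta_ar_a-\frac{p_a(1-\beta_a)}{1-p_a}r_a=\frac{\beta_a-p_a}{1-p_a}r_a\ge\frac{r_a}2.$$
The right side of the lemma is therefore at least $\mathbb E[u_{J'}+2\xi'_{J'}]\ge\sum_a(p_au_a+r_a)$. ∎

**Theorem 4.** *Let $\lambda^{\rm ind}_\kappa$ and $\kappa^*_{\rm ind}$ refer to independent errors with given integrable marginals. On every network, every joint distribution with these marginals satisfies*
$$\lambda_\kappa\ge\lambda^{\rm ind}_{2\kappa}\quad\text{for all }\kappa>0,\qquad\text{and hence}\qquad\kappa^*\ge\tfrac12\kappa^*_{\rm ind}.$$
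*The constant $1/2$ cannot be increased.*

**Proof.** By Lemma 4, each satisfaction function under $\kappa\xi$ is at least the corresponding function under $2\kappa\xi'$. By (4), the margins are ordered in the same way.

For sharpness, let $\xi_{21}$ and $\xi_{23}$ be uniform on $\{-1,1\}$ in the two-way street. Their expected maximum is $1/2$ under independence and 1 when $\xi_{23}=-\xi_{21}$. By (11), $\kappa^*_{\rm ind}=4$ and $\kappa^*=2$. ∎

## 6 Markovian Traffic Equilibrium

Under congestion, the link costs are $t_a=\tau_a(f_a)$, where $f$ is the total flow over all destinations. An equilibrium is a flow that is reproduced by the loadings at its own costs. Assume that $\tau_a(f_a)\ge\tau_a(0)$ and that the error distributions do not depend on the flows. Let $\lambda_d^0$ be the margin for destination $d$ at free-flow costs.

**Corollary 3.** *A loading exists for every flow vector $f\ge0$, destination and tie-breaking rule if and only if $\lambda_d^0>0$ for all $d$. In that case, for each $d$ with $\lambda_d^0<\infty$, the bounds of Theorem 3 and Corollaries 1 and 2 hold with $\lambda_d^0$ in place of $\lambda$ for all these loadings. In particular, they hold at every equilibrium.*

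**Proof.** The function $R$ does not depend on $t$, so the margin is nondecreasing in the link costs. It is therefore smallest at $f=0$. The first claim follows from Theorem 2. The second follows because the bounds are nonincreasing in $\lambda$. ∎

## 7 Conclusion

Mean cycle costs decide the existence of the Markovian traffic assignment for all error distributions only when the cycles are node-disjoint. Once cycles meet, users gain by choosing among them, and the margin accounts for this gain. A positive margin gives a unique loading under each tie-breaking rule. At margin zero, the existence of expected costs depends on the leaky nodes through condition (7).

The same margin also controls how realistic the assignment is. Together with the local error distributions, it bounds the share of cyclic flow on networks of any size, and a single self-loop attains the worst case in the classes of Proposition 1. A modeler can thus enforce a prescribed limit on cyclic flow through a lower bound on the concave program (8). Incorporating this requirement into parameter estimation is a natural next step.
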